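# When Oracle Labels Are Free: Sharp Le Cam Thresholds for Sparse Multilayer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint modelling of a multilayer network rests on the idea that denser layers locate the vertices for sparser ones. The theory of network histograms assumes that this succeeds, by giving the estimator the true ordering of the latent variables. We determine when that assumption is harmless for every statistical problem at once. Consider anchor layers with total mean degree $d$ and an increasing degree function, and target layers with of order $m$ edges. All graphons are unknown and Hölder smooth of order $\alpha\ge1$. Put
$$\theta=\max\Big\{\frac1\alpha,\ \frac{3}{2\alpha+2}\Big\}.$$
The target layers, together with their latent positions, can be simulated from the unlabelled data with vanishing total variation error if and only if $m/n\to0$ and $d/m^\theta\to\infty$. For the oracle that reveals only the ordering, and $\alpha>1$, the second condition alone is necessary and sufficient for target degrees up to a small power of $n$. Above the threshold, every oracle procedure for the targets has a label-free counterpart with asymptotically the same law. Below it, some decision problem is strictly harder without labels.

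**Keywords:** multiplex network, graphon, oracle labels, network histogram, Le Cam deficiency, sparse networks

## 1. Introduction

This paper concerns the cost of not knowing the latent positions in a multiplex network whose layers have different orders of sparsity. Song and Olhede [19] model such a network by a scaled set of graphons with common latent variables and estimate it by a multi-network histogram. In their village data, one layer has 55 edges on 231 households. Fitted alone, it gives a single bin, while a partition learned from all twelve layers displays it on a $10\times10$ grid.

Their error bounds, like those for the single-layer histogram [16], use *oracle labels* computed from the ranks of the unobserved latent variables. They leave guarantees without the oracle as an open problem.

Existing label-free results concern particular losses. Minimax squared-error rates for one layer are known [8, 12]. When the degree function is increasing, vertices can be sorted by degree [1, 2, 5]. Recent work gives error bounds for several networks [9, 10, 18] and for transfer from a source network to a target network [11]. Such bounds do not transfer an oracle's constants, limit laws, tests or confidence sets, and they do not say when a transfer is impossible.

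We ask instead whether the oracle's *data* can be simulated from the observed data. This is Le Cam's comparison of experiments [14], developed for regression and density estimation in [3, 15]. We know of no earlier result of this kind for oracle labels in a nonparametric graphon model.

We find the exact threshold. Let $K\asymp m^{1/(2\alpha+2)}$ be the optimal number of bins per axis for a target layer. Anchor degrees locate a vertex to within $d^{-1/2}$, which is about one bin when $d\asymp K^2$. This is the scale at which small measurement errors stop affecting rates in deconvolution [6]. Simulating the oracle needs more: $d\gg m^{1/\alpha}$ when $\alpha\le2$, and $d\gg K^3$ when $\alpha\ge2$.

Two devices come from earlier work. Using each half of the data to correct the other follows Nussbaum [15]. Proving nonequivalence by counting errors in many binary tests follows [4, 17].

Section 2 defines the experiments and Section 3 constructs the simulation. Section 4 states the results, and Section 5 discusses their limits. The Supplementary Material contains all proofs.

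## 2. Background

### 2.1 Scaled set of graphons

Let $\xi_1,\dots,\xi_n$ be i.i.d. $U(0,1)$. Given these variables, edges are independent within and across layers, with
$$A^{(\ell)}_{ij}\sim\mathrm{Bernoulli}\{\rho^{(\ell)}f^{(\ell)}(\xi_i,\xi_j)\},\qquad i<j.$$
There is a fixed number $L$ of *target* layers $\ell\in[L]$, and any number of *anchor* layers $a\in\mathcal A$. The sparsities and the number of anchors may depend on $n$. Set
$$m_\ell=n^2\rho^{(\ell)},\qquad m=\max_{\ell\in[L]}m_\ell,\qquad d=n\sum_{a\in\mathcal A}\rho^{(a)}.$$
The pooled anchor graphon is $g=(n/d)\sum_a\rho^{(a)}f^{(a)}$, and its degree function is $t(x)=\int_0^1g(x,y)\,dy$.

Write $\beta=\lceil\alpha\rceil-1$. Let $\|f\|_\alpha$ be the largest of the supremum norms of the derivatives of order at most $\beta$ and the $(\alpha-\beta)$-Hölder constants of those of order $\beta$.

**Condition 1.** Fix $\alpha\ge1$, $M\ge4$ and $0<\kappa\le1/4$.

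1. Every graphon is symmetric, integrates to one, and satisfies $f\ge1/M$ and $\|f\|_\alpha\le M$.
2. $t(y)-t(x)\ge\kappa(y-x)$ for $x<y$.
3. The sparsities are known and at most $1/(2M)$, every $m_\ell\ge1$, and $m\to\infty$.

Let $\Theta$ be the set of all choices of anchor and target graphons satisfying items 1 and 2. No monotonicity is required of the targets.

### 2.2 Oracle experiments

We compare three experiments indexed by $\Theta$.

- In the **observed experiment** $\mathcal E$, we see all layers and nothing else.
- In the **rank oracle** $\mathcal R$, we see the targets with their vertices sorted by $\xi_i$. The oracle histograms of [16, 19] are functions of such sorted data.
- In the **position oracle** $\mathcal P$, we see the targets and $\xi_1,\dots,\xi_n$.

For experiments with laws $P_\vartheta$ and $Q_\vartheta$, the deficiency of the first with respect to the second is
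$$\delta=\inf_\Gamma\sup_{\vartheta\in\Theta}\mathrm{TV}(\Gamma P_\vartheta,Q_\vartheta).$$
Here $\Gamma$ ranges over randomized maps of the data that do not depend on $\vartheta$.

## 3. Method

For $\alpha=1$ it will suffice to sort the vertices by anchor degree. For $\alpha>1$ we estimate the blur that sorting causes and remove it. Put
$$c_0=\min\{(1-\theta)/4,\ 1/(10\alpha+10)\},\qquad \Delta=n^{-1/2-c_0},\qquad\sigma=d^{-1/2}.$$

### 3.1 The blur caused by estimated ranks

Let $M'$ be a large constant depending on $\alpha$ and $M$. Let $\mathcal T$ be the set of functions $\tau$ on $[0,1]$ with $\|\tau\|_\alpha\le M'$, $\tau\ge1/M'$ and $\tau'\ge\kappa/4$.

With $\Lambda(z)=(1-|z|)_+$, define on $[0,1]^2$
$$\phi(u,s)=\frac1\sigma\Big\{\Lambda\Big(\frac{u-s}\sigma\Big)+\Lambda\Big(\frac{u+s}\sigma\Big)+\Lambda\Big(\frac{2-u-s}\sigma\Big)\Big\}.$$
This is a probability density in each argument. It vanishes for $|u-s|>\sigma$, is bounded by $3/\sigma$, and is $3/\sigma^2$-Lipschitz in $u$.

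Let $q=(q_x)_{x\in[0,1]}$ be a kernel of continuous laws. Draw $X\sim U(0,1)$ and $Y\sim q_X$, and let $G_q$ be the distribution function of $Y$. Then $S=G_q(Y)$ is uniform. Define
$$\mu^q_b(s)=E\{\phi(S,s)(X-s)^b\},\qquad b=0,1,\dots$$
For $\tau\in\mathcal T$, let $q^\tau_x$ be the law of $(N+U)/d$, where $N\sim\mathrm{Poisson}(d\tau(x))$ and $U\sim U(0,1)$ are independent. We write $G_\tau$ and $\mu_b^\tau$ for the corresponding functions.

For a function $u(s,s')$, write $u_{bb'}=\partial_1^b\partial_2^{b'}u/(b!\,b'!)$. Given $\hat t\in\mathcal T$, set $\hat\mu_b=\mu_b^{\hat t}$ and
$$\hat\Pi u(s,s')=\sum_{b+b'\le\beta}\hat\mu_b(s)\hat\mu_{b'}(s')\,u_{bb'}(s,s').$$
Note that $\hat\mu_0=1$.

### 3.2 Pilot fit and correction

Fix a target layer and let $K=\lceil m_\ell^{1/(2\alpha+2)}\rceil$. Divide $[0,1]^2$ into $K^2$ equal squares $Q$. Let $P_Q$ be the $L^2(Q)$ projection onto polynomials of degree at most $\beta$, extended to measures through its kernel.

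The **pilot fit** from a point set $Z$, with operator $\Pi$, is the piecewise polynomial $\hat p$ that solves
$$P_Q\Pi\hat p=P_Q\Big(\frac4{m_\ell}\sum_{z\in Z}\delta_z\Big)\quad\text{on each }Q.$$
Let $\hat f$ be $\hat p$ clipped to $[1/M',M']$, and let $\hat f_{bb'}$ be $\hat p_{bb'}$ clipped to $[-M',M']$. Put
$$\hat h(s,s')=\sum_{1\le b+b'\le\beta}\hat\mu_b(s)\hat\mu_{b'}(s')\hat f_{bb'}(s,s').$$

To **correct** another point set, delete each of its points with probability $\hat h_+/(\hat f+\hat h_+)$, evaluated at that point. Then add an independent Poisson process of intensity $m_\ell\hat h_-/4$.

### 3.3 Algorithm

**Algorithm 1 (simulating the rank oracle, $\alpha>1$).**

1. Thin the anchor edges at a common rate, so that $d$ becomes $\min(d,m^\theta\log m)$. Let $N_i$ be the total anchor degree of vertex $i$. Put $Y_i=(N_i+U_i)/d$ with independent uniform $U_i$, and let $\hat G$ be the empirical distribution function of the $Y_i$.
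2. Choose $\hat t\in\mathcal T$ to minimize $\|\hat G-G_\tau\|_\infty$ up to $1/n$.
3. Partition $(0,1]$ into left-open intervals $I_u$ with endpoints in $n^{-1}\mathbb Z$ and lengths in $[\Delta,3\Delta]$. If $\hat G(Y_i)\in I_u$, put $\omega_i(s)=|I_u|^{-1}\int_{I_u}\phi(v,s)\,dv$.

Then, for each target layer:

4. Orient each edge at random. Replace $(i,j)$ by a random point with density $\omega_i(s)\omega_j(s')$. Split the points into $Z_1,Z_2$ by fair coins.
5. Correct $Z_1$ using the pilot fit from $Z_2$ with operator $\hat\Pi$. Correct $Z_2$ using the pilot fit from the corrected $Z_1$ with the identity operator.
6. For $u\le v$, count the corrected points in $(I_u\times I_v)\cup(I_v\times I_u)$. Place that many edges uniformly, without replacement, among pairs of distinct ranks $r,r'$ with $r/n\in I_u$ and $r'/n\in I_v$. If there are too few pairs, fill them all.

## 4. Theoretical study

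### 4.1 Main results

**Theorem 1 (Rank oracle).** Assume Condition 1. Suppose that $\alpha>1$ and $m\le n^{1+c_0/2}$, or that $\alpha=1$ and $m=o(n)$. Then
$$\delta(\mathcal E,\mathcal R)\to0\quad\Longleftrightarrow\quad d/m^\theta\to\infty.$$

For $\alpha>1$, this range includes targets with vanishing, bounded and polylogarithmic mean degree. A target with constant mean degree needs $d\gg n^{1/2}$ when $\alpha=2$, and $d\gg n^{1/4}$ when $\alpha=5$. Only the total anchor degree matters, so it may come from one layer or from many layers of bounded degree.

For the position oracle, the characterization covers all sparsity orders.

**Theorem 2 (Position oracle).** Under Condition 1,
$$\delta(\mathcal E,\mathcal P)\to0\quad\Longleftrightarrow\quad m/n\to0\ \text{ and }\ d/m^\theta\to\infty.$$

**Corollary 1 (Transfer of oracle guarantees).** When the deficiency in either theorem tends to zero, every procedure based on that oracle has a counterpart based on $\mathcal E$. Their laws differ by $o(1)$ in total variation, uniformly over $\Theta$. In the case of Theorem 2, the minimax risks in $\mathcal E$ and $\mathcal P$ differ by $o(1)$ for every sequence of $[0,1]$-valued losses involving only the target graphons.

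Indeed, one composes the oracle procedure with the simulation. For the last claim, note that with any fixed anchors, $\mathcal E$ can be simulated exactly from $\mathcal P$.

In particular, the oracle multi-network histogram of the targets can be reproduced in law for any bandwidth sequence. Its error bounds in probability and its limit laws then hold without labels. The same is true of the level and power of any oracle test, and the coverage of any oracle confidence set.

**Remark 1.** The sufficiency proofs do not use the normalization $\iint f=1$. They therefore apply, with adjusted class constants, when the overall scale of each target and of the pooled anchors is known only up to a constant factor.

### 4.2 The two exponents

The following calculation explains the answer and is not used in the proofs. A blur with variance $1/d$ changes a component of frequency $k\le\sqrt d$ by a fraction of order $k^2/d$. An $\alpha$-smooth component has size $k^{-\alpha}$, so the resulting squared Hellinger error is of order
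$$mk^{-2\alpha}(k^2/d)^2.$$
Components with $k\ll K$ can be estimated and corrected. On the range $K\le k\le\sqrt d$, the error is largest at the upper end if $\alpha<2$, where it equals $md^{-\alpha}$. If $\alpha>2$, it is largest at the lower end, where it is of order $K^6/d^2$.

## 5. Discussion

The theorems say exactly when, under Condition 1 and in the stated ranges, a sparse layer may be analysed as though its labels were known. They also separate two oracles. For $\alpha>1$ and a target of constant mean degree, sufficiently strong anchors replace the rank oracle, but no unknown anchors replace the position oracle.

Three questions remain open here. We do not treat the rank oracle for targets beyond the range of Theorem 1. We use an increasing pooled degree function, although weaker identifiability conditions may give the same threshold. Finally, Algorithm 1 uses the smoothness order, and we make no claim about the greedy likelihood search of [19].

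---

# Supplementary Material

## A. Notation

Constants $c,C>0$ do not depend on $n$ or on the graphons. All $o$, $O_P$ and $o_P$ statements are uniform over $\Theta$. When one target is fixed, we write $f$ and $\rho$ for its graphon and sparsity. For a map $\pi$ of $[0,1]$, put $f^\pi(x,y)=f(\pi(x),\pi(y))$.

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\mathrm{TV}\le H\le\sqrt{2\,\mathrm{TV}}$ and that $H^2$ is subadditive over products. We use four further facts.

**(A1)** For $a,b\in[1/M,M]$, Bernoulli laws with means $\rho a$ and $\rho b$ have $H^2\le C\rho(a-b)^2$.

**(A2)** Poisson variables or processes with intensities $\nu,\nu'$ have $H^2\le\int(\sqrt\nu-\sqrt{\nu'})^2$.

**(A3)** A sum of independent Bernoulli$(p_j)$ variables has Kullback–Leibler divergence at most $(\sum p_j)^{-1}\sum p_j^3/(1-p_j)$ from the Poisson law with the same mean [13]. Hence $H^2\le2\max p_j^2$ if all $p_j\le1/2$.

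**(A4)** Let $V_i\ge0$ be functions of independent variables, each of which affects at most two of the $V_i$. Then $E\prod V_i\le\prod(EV_i^2)^{1/2}$ [7]. Applied to exponentials, this shows that sums of such bounded functions obey Bernstein's inequality up to constants. Their variance is at most twice the sum of the variances.

## B. Proofs of the main results

### B.1 Sufficiency in Theorem 1

**The case $\alpha=1$.** Put $Y_i=N_i/d$, so that $E\{Y_i-t(\xi_i)\}^2\le C(1/d+1/n)$. Let $r_i$ be the rank of $Y_i$, with ties broken arbitrarily. Sorting two vectors cannot increase their Euclidean distance. By the triangle inequality,
$$\kappa^2\sum_i(\xi_i-\xi_{(r_i)})^2\le4\sum_i\{Y_i-t(\xi_i)\}^2.$$
Sort the targets by $r_i$. Given $\xi$ and the anchors, (A1) bounds the squared Hellinger distance from the correctly sorted targets by $C(m/n)\sum_i(\xi_i-\xi_{(r_i)})^2$. Its expectation is at most $C(m/d+m/n)\to0$.

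**The case $\alpha>1$.** After thinning, we still have $d/m^\theta\to\infty$, and $d\le n^{1-2c_0}$ for large $n$. Put $\varepsilon_n=\Delta+\sqrt{\sigma/n}\,\log n$. Since $m\le n^{1+c_0/2}$, $c_0<\theta$ and $\sigma\le m^{-\theta/2}$,
$$\sqrt d/n\le\Delta,\qquad\varepsilon_n=o(\sigma),\qquad m\varepsilon_n^2\to0,\qquad m\sigma^{2\alpha}\to0,\qquad K^3\sigma^2\to0.\tag{B.1}$$

*Step 1: a fixed design.* Let $x_i=\mathrm{rank}(\xi_i)/n$ and $t_*(x)=n^{-1}\sum_jg(x,\xi_j)$. Condition on $\xi$ in the event of Lemma 1, and let $\pi$ be the map given there. Put $\tilde f=f^\pi$ and $\tilde t=t_*\circ\pi$. For $M'$ large enough, $\|\tilde f\|_\alpha\le M'$ and $\tilde t\in\mathcal T$. Moreover,
$$|f(\xi_i,\xi_j)-\tilde f(x_i,x_j)|\le C\Delta,\qquad|EN_i/d-\tilde t(x_i)|\le C\Delta.\tag{B.2}$$
By (A1) and $m\Delta^2\to0$, we may replace the target edge probabilities by $\rho\tilde f(x_i,x_j)$, both in the data and in the oracle. We now drop the tildes.

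*Step 2: a Poisson process.* Let $\mathcal H$ be generated by $\xi$, the anchors, and the randomization in step 1 of the algorithm. Given $\mathcal H$, the targets are independent, so we treat one of them. Since $\omega_i$ depends only on the group of $i$, the points in step 4 depend on the target only through the edge counts between groups.

By Lemma 2, up to $o(1)$ in total variation, $Z_1$ and $Z_2$ are independent Poisson processes of intensity $m_\ell\lambda/4$, where
$$\lambda(s,s')=\frac1{n^2}\sum_{i,j}\omega_i(s)\omega_j(s')f(x_i,x_j).$$
The identity $n^{-1}\sum_i\omega_i\equiv1$ gives $0\le\lambda\le M$. Lemma 5 and (B.1) give
$$m\|\lambda-\hat\Pi f\|_2^2=o_P(1).\tag{B.3}$$

*Step 3: one correction.* Suppose the pilot is independent of the process being corrected, given $\mathcal H$. Given also the pilot, the corrected process is Poisson with intensity $m_\ell\lambda'/4$, where
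$$\lambda'=\lambda-\hat h\ \text{ if }\hat h\le0,\qquad\lambda'=\lambda\hat f/(\hat f+\hat h)\ \text{ if }\hat h>0.$$
Lemma 3 gives $|\hat\mu_b|\le C\sigma^b$, so $|\hat h|\le C\sigma$. In both cases,
$$|\lambda'-f|\le|\lambda-f-\hat h|+C\sigma|\hat f-f|.$$
Also,
$$\lambda-f-\hat h=(\lambda-\hat\Pi f)+\sum_{1\le b+b'\le\beta}\hat\mu_b\hat\mu_{b'}(f_{bb'}-\hat f_{bb'}).$$

By (B.3), Lemma 6 applies on an $\mathcal H$-measurable event whose probability tends to one. There, a term of order $j=b+b'\ge2$ contributes at most $CK^2(K\sigma)^{2j}$ to $m_\ell E(\|\lambda'-f\|_2^2\mid\mathcal H)$. Hence
$$m_\ell E(\|\lambda'-f\|_2^2\mid\mathcal H)\le C\big\{m\|\lambda-\hat\Pi f\|_2^2+K^4\|\hat\mu_1\|_2^2+K^6\sigma^4+K^2\sigma^2\big\}.$$
By Lemma 4, $\|\hat\mu_1\|_2^2\le C(\sigma^{2\alpha}+\sigma^3)$. Now $K^4\sigma^{2\alpha}\le Cm\sigma^{2\alpha}$ and $K^4\sigma^3\le(K^3\sigma^2)^{3/2}$. So (B.1) and (B.3) make the bound $o_P(1)$. By (A2), the corrected process is conditionally within $o_P(1)$ of a Poisson process of intensity $m_\ell f/4$.

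*Step 4: the two halves.* By Step 3, we may replace the corrected $Z_1$ by a Poisson process $Z_1^*$ of intensity $m_\ell f/4$ that is independent of $Z_2$ given $\mathcal H$. The second pilot is then a function of $Z_1^*$. Step 3 applies again, now with the second case of Lemma 6. The union of the two corrected sets is therefore conditionally within $o_P(1)$ of a Poisson process of intensity $m_\ell f/2$.

*Step 5: return to a graph.* Consider a graph on the ranks whose edge probability between groups $u,v$ is $\rho$ times the average of $f$ over $I_u\times I_v$. Given its block counts, its edges are placed uniformly. By Lemma 2, those counts are within $o(1)$ of the counts of the Poisson process above. Thus step 6 of the algorithm simulates this graph.

Its edge probabilities differ from $\rho f(r/n,r'/n)$ by at most $C\rho\Delta$, which is negligible by (A1). Averaging over $\mathcal H$ gives $\delta(\mathcal E,\mathcal R)\to0$. ∎

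### B.2 Necessity in Theorem 1

Suppose $d\le C_0m^\theta$ along a subsequence, and put $D=2C_0m^\theta$. Take the anchors of Lemma 7. We vary a target with $m_\ell=m$ and set all other targets equal to one. It suffices to find a decision problem that $\mathcal R$ solves better, by a fixed amount, than the experiment $\mathcal E^*$ of that lemma.

**The case $\alpha\le2$.** Choose $w$ as in Lemma 7, with $w\asymp D^{-1/2}\asymp m^{-1/(2\alpha)}$. Let $\psi(x)=\sin(2\pi x/w)$, and test between
$$f_\pm(x,y)=1\pm\epsilon\psi(x)\psi(y),\qquad\epsilon=c_1m^{-1/2}.$$
Both graphons are admissible if $c_1$ is small, and Lemma 7 applies because $m\epsilon^2$ is bounded.

In $\mathcal R$, use the linear test of Lemma 8 with $\tilde z_{ij}=\psi(i/n)\psi(j/n)$. We have
$$E\{\psi(\xi_{(i)})-\psi(i/n)\}^2\le C/(nw^2)\le Cm^{1/\alpha}/n\to0.$$
So $s'$ and $s''$ in that lemma tend in probability to $s_0=c_1^2/8$. The error probability tends to $\Phi(-\sqrt{s_0})$.

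In $\mathcal E^*$, the conditional mean of $\psi(\xi_i)$ is zero at each hidden vertex. Thus $s\to s_0/4$ in probability, and the best error probability tends to $\Phi(-\sqrt{s_0}/2)$. This is strictly larger.

**The case $\alpha>2$.** Now $D\asymp K^3$ and $K^4\log^2n=o(n)$. Choose $w\asymp K^{-3/2}$ as in Lemma 7, with $1/w$ a multiple of $K$.

Fix a nonzero smooth $\psi$ with compact support in $(0,1)$, $\int\psi=0$ and $|\psi|\le1$. Put $\psi_u(x)=\psi(Kx-u)$ for $0\le u<K$. For $J=\binom K2$ independent uniform signs $e_{uv}$, let
$$f(x,y)=1+\epsilon\sum_{u<v}e_{uv}\{\psi_u(x)\psi_v(y)+\psi_v(x)\psi_u(y)\},\qquad\epsilon=c_1K^{-\alpha}.$$
These graphons are admissible for small $c_1$. Lemma 7 applies because $(m\epsilon^2)^2\asymp K^4=o(n)$. Set
$$s_0=m\epsilon^2\|\psi\|_2^4/K^2\asymp1,\qquad p=\Phi(-\sqrt{s_0}).$$
The task is to estimate the signs with at most $Jp$ errors.

In $\mathcal R$, test $e_{uv}$ using $\tilde z_{ij}=\psi_u(i/n)\psi_v(j/n)$. With probability tending to one, $\max_i|\xi_{(i)}-i/n|\le n^{-1/2}\log n$. On that event, each test involves only its own sign, and
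$$s',\,s''=s_0\{1+O(Kn^{-1/2}\log n)\}=s_0+o(1/K).$$
The tests use disjoint sets of pairs, and $\epsilon=o(1/K)$. Given $\xi$, their errors are therefore independent, with probabilities $p+o(1/K)$. By the central limit theorem, the task succeeds with probability tending to $1/2$.

In $\mathcal E^*$, put $\bar z_{iu}=E\{\psi_u(\xi_i)\mid\mathcal D\}$. Let $\bar\psi$ be $\psi$ averaged over consecutive intervals of length $Kw$. Then
$$E\bar z_{iu}^2=\frac1K\Big(\|\psi\|_2^2-\frac12\|\psi-\bar\psi\|_2^2\Big),\qquad\|\psi-\bar\psi\|_2^2\sim\frac{(Kw)^2}{12}\|\psi'\|_2^2\asymp\frac1K.$$
The sum $\sum_i\bar z_{iu}^2$ has variance at most $n/K$. Since $K^4=o(n)$, Chebyshev's inequality and a union bound put all $K$ such sums within $o_P(n/K^2)$ of their means. With probability tending to one, every block then has $s_0/2\le s\le s_0-c/K$. By Lemma 8, its best test errs with probability at least $p+c/K$.

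Given the data in $\mathcal E^*$, the signs are independent. So the number of errors of any rule is stochastically at least that of the blockwise best tests. Given $\mathcal D$, those tests err independently. Their mean number of errors exceeds $Jp$ by at least $cK$, and its standard deviation is of order $K$. The success probability is thus at most $\Phi(-c)+o(1)$, which is bounded away from $1/2$. ∎

### B.3 Proof of Theorem 2

**Sufficiency.** Simulate $\mathcal R$ by Theorem 1. Draw a fresh uniform sample $\xi'$, and assign row $r$ of every sorted target to the vertex of rank $r$ in $\xi'$. Since $E\sum_r(\xi_{(r)}-\xi'_{(r)})^2\le C$, (A1) bounds the expected conditional squared Hellinger distance from $\mathcal P$ by $Cm/n\to0$.

**Necessity.** The experiment $\mathcal R$ is a function of $\mathcal P$. By Theorem 1, it is therefore enough to show that $m=o(n)$ is necessary. Otherwise, pass to a subsequence on which $n/m\to\gamma<\infty$ and the densest target has $\rho\to\rho_\infty$. Set the other targets equal to one.

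Let $\epsilon=m^{-1/2}$ and $b(x)=6x^2-6x+1$, so that $\int b=\int xb=0$. Let $\pi_\epsilon$ be the quantile function of the density $1+\epsilon b$. With $B(x)=\int_0^xb$, put
$$g_0=\tfrac12(1+x+y),\qquad f_0=1+(x-\tfrac12)(y-\tfrac12),\qquad v=-B(x)(y-\tfrac12)-(x-\tfrac12)B(y).$$
Under the first hypothesis, all anchors are $g_0$ and the target is $f_0$. Under the second, all anchors are $g_0^{\pi_\epsilon}$ and, for a constant $z>0$, the target is
$$(f_0+z\epsilon v)^{\pi_\epsilon}=f_0+(z+1)\epsilon v+O(\epsilon^2).$$
Both hypotheses are in $\Theta$ for large $n$. The two moment conditions on $b$ preserve the normalization exactly.

Let $I=\frac12\iint v^2/\{f_0(1-\rho_\infty f_0)\}>0$. Expand each Bernoulli Hellinger affinity to second order and apply the law of large numbers. The affinity between the two hypotheses in $\mathcal P$ tends to $\exp\{-(z+1)^2I/8\}$.

Now enlarge $\mathcal E$ by revealing $\xi_i$ under the first hypothesis and $\pi_\epsilon(\xi_i)$ under the second. Given the revealed values, the anchors have the same law under both, and the target graphons are $f_0$ and $f_0+z\epsilon v$. The affinity in this enlarged experiment tends to
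$$\exp\{-(\gamma\|b\|_2^2+z^2I)/8\}.$$
Choose $z$ with $(2z+1)I>\gamma\|b\|_2^2$. The hypotheses are then closer in Hellinger distance in $\mathcal E$ than in $\mathcal P$, by a fixed amount. Randomization cannot increase this distance, so $\delta(\mathcal E,\mathcal P)$ cannot tend to zero. ∎

## C. Lemmas for proofs of the main results

### C.1 Technical lemmas for sufficiency

Throughout this subsection, $\alpha>1$ and (B.1) holds.

**Lemma 1 (Straightening the design).** With probability tending to one, $t_*'\ge\kappa/2$ and there is an increasing bijection $\pi$ of $[0,1]$ with
$$\|\pi-\mathrm{id}\|_{C^{\beta+1}}\le1/2,\qquad\max_i|\xi_i-\pi(x_i)|\le\Delta.$$

*Proof.* At each point, $t_*'$ has mean $t'\ge\kappa$ and variance $O(1/n)$. Both functions have a fixed modulus of continuity, which gives the first claim.

Let $e(x)=\xi_{(\lceil nx\rceil)}-x$ on $(0,1]$ and $e=0$ elsewhere. Put $h=n^{-1/(4\alpha+4)}$. Differences of uniform order statistics have beta laws. Their Bernstein tails and a union bound give, with probability tending to one,
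$$\|e\|_\infty\le n^{-1/2}\log n,\qquad\sup_{|x-y|\le h}|e(x)-e(y)|\le\sqrt{h/n}\,\log n.$$
Convolve $e$ with a fixed smooth density rescaled to $[-h,h]$. Subtract the affine function that agrees with the result at $0$ and $1$, and add the identity. Call the outcome $\pi$.

The derivatives of $\pi-\mathrm{id}$ up to order $\beta+1$ are $O(h^{-\beta-1}n^{-1/2}\log n)=o(1)$. The approximation error is at most $2\sqrt{h/n}\log n\le\Delta$. ∎

**Lemma 2 (Poisson counts).** Partition the vertices into groups with sizes in $[n\Delta,3n\Delta]$. Let edges be independent with probabilities $p_{ij}\in[\rho/M,M\rho]$, and choose $p_{ii}$ in the same range. The edge counts between groups are within $o(1)$ in total variation of independent Poisson variables. The means are $\sum_{i\in u,j\in v}p_{ij}$ for $u<v$, and $\frac12\sum_{i,j\in u}p_{ij}$ for $u=v$.

*Proof.* By (A3), each of the $O(\Delta^{-2})$ counts contributes $O(\rho^2)$ to $H^2$. Including the terms $p_{ii}$ changes a diagonal mean of order $\rho(n\Delta)^2$ by $O(\rho n\Delta)$. By (A2), this contributes $O(\rho)$ for each of $O(\Delta^{-1})$ groups. Both totals vanish because $\rho/\Delta\to0$. ∎

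Call a kernel $q$ *regular for* $\tau\in\mathcal T$ if
$$E\{|Y-\tau(x)|^p\mid X=x\}\le C_p\sigma^p\quad\text{for all }x\text{ and }p.$$
The Poisson kernel $q^\tau$ is regular for $\tau$, and for any member of $\mathcal T$ within $\sigma$ of $\tau$. Let $F_\tau$ be the distribution function of $\tau(X)$.

**Lemma 3 (Regular kernels).** Let $q,q'$ be regular for $\tau$.

1. We have $|G_q(Y)-X|\le C\sigma+C|Y-\tau(X)|$. Under either kernel, for fixed $A$ and $p$,
$$P\{|G_q(Y)-s|\le A\sigma\mid X=x\}\le C(1+|x-s|/\sigma)^{-p}.\tag{C.1}$$
In particular, $|\mu_b^q|\le C\sigma^b$.
2. If $\sup_xH(q_x,q'_x)\le\eta/\sigma$ with $\eta\le\sigma$, then $\|G_q-G_{q'}\|_\infty\le C\eta$ and $\|\mu_b^q-\mu_b^{q'}\|_\infty\le C\eta$ for $1\le b\le\beta$.

*Proof.* Put $V=\mathbb I(Y\le y)-\mathbb I(\tau(x)\le y)$. Regularity gives
$$E(V^2\mid X=x)\le C(1+|y-\tau(x)|/\sigma)^{-4}.\tag{C.2}$$
Integrating over $x$ yields $\|G_q-F_\tau\|_\infty\le C\sigma$. Since $F_\tau$ is Lipschitz and $F_\tau(\tau(X))=X$, the first inequality follows. Markov's inequality gives (C.1), and integration gives the bound on $\mu_b^q$.

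For part 2, use
$$|E_{q_x}V-E_{q'_x}V|\le H(q_x,q'_x)\,(2E_{q_x}V^2+2E_{q'_x}V^2)^{1/2}.$$
With (C.2), integration over $x$ gives $\|G_q-G_{q'}\|_\infty\le C\eta$.

Next take $V=\phi(G_q(Y),s)(x-s)^b$. By (C.1), its root mean square is at most $C\sigma^{b-1}(1+|x-s|/\sigma)^{-2}$. So changing the law of $Y$ changes $\mu_b$ by at most $C\eta\sigma^{b-1}$. Finally, replacing $G_q$ by $G_{q'}$ changes $\phi$ by at most $C\eta\sigma^{-2}$, and only when $|G_q(Y)-s|\le C\sigma$. By (C.1), this also costs at most $C\eta\sigma^{b-1}$. ∎

**Lemma 4 (The Poisson kernel).** For small $\sigma$ and all $\tau,t\in\mathcal T$,
$$\|\tau-t\|_\infty\le C(\|G_\tau-G_t\|_\infty+\sigma^\alpha),\qquad\|\mu_1^\tau\|_2^2\le C(\sigma^{2\alpha}+\sigma^3).$$

*Proof.* Let $W_j$ be a gamma variable with shape $j+1$ and rate $d$. Its mean is $y_j=(j+1)/d$ and its variance is $y_j\sigma^2$. Let $p=F_\tau'$, which is zero outside the range of $\tau$. The duality between Poisson counts and arrival times gives
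$$G_\tau(y_j)=EF_\tau(W_j),\qquad P(N=j)=\frac{Ep(W_j)}d,\qquad E\{X\,\mathbb I(N=j)\}=\frac{E\{F_\tau(W_j)p(W_j)\}}d.\tag{C.3}$$

*First inequality.* Put $u=F_\tau-F_t$, $\eta=\|u\|_\infty$ and $\gamma=\|G_\tau-G_t\|_\infty$. By (C.3), $|Eu(W_j)|\le\gamma$ for all $j$. As $u$ is Lipschitz, $\eta\le\gamma+C\sigma$. We may assume $\gamma$ is small, and hence that $\eta<1/4$.

The ranges of $\tau$ and $t$ then intersect in an interval $I$ of length at least $\kappa/8$. On each side of $I$, $|u|$ decreases away from $I$, so its maximum is attained in $I$. On $I$, the function $u$ has bounded Hölder norm of order $\alpha$. The standard interpolation inequality gives
$$\sup_I|u'|\le C(\eta/h+h^{\alpha-1}),\qquad0<h\le\kappa/8.$$

Take $h=A^2\sigma$ for a large constant $A$. Choose an interval $I_0\subset I$ of length $2A\sigma$ that contains a maximizer of $|u|$. The oscillation of $u$ on $I_0$ is at most $C\eta/A+C_A\sigma^\alpha$. If $y_j$ is nearest to the midpoint of $I_0$, then $P(W_j\notin I_0)\le C/A$. Therefore
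$$\gamma\ge\eta-C\eta/A-C_A\sigma^\alpha.$$
For large $A$, this gives $\eta\le C(\gamma+\sigma^\alpha)$.

Since $\eta<1/2$, for each $x$ at least one of $\tau(x),t(x)$ lies in the range of the other function. The Lipschitz bound on that function gives $|\tau(x)-t(x)|\le M'\eta$.

*Second inequality.* From (C.3),
$$E(X\mid N=j)-G_\tau(y_j)=\frac{\mathrm{Cov}\{F_\tau(W_j),p(W_j)\}}{Ep(W_j)}.$$
On the event $N=j$, we also have $|S-G_\tau(y_j)|\le P(N=j)\le C\sigma^2$.

Put $\alpha'=\min(\alpha,2)$. Suppose $y_j$ lies in the range of $\tau$, at distance $r_j\sigma$ from the nearer endpoint, where $r_j$ exceeds a large constant. Then $W_j$ leaves the range with probability at most $C/r_j^2$, and $Ep(W_j)\ge c$. The standard deviation of $F_\tau(W_j)$ is at most $C\sigma$, and that of $p(W_j)$ is at most $C(\sigma^{\alpha'-1}+1/r_j)$. Since $S$ determines $N$ and $U$,
$$|E(X-S\mid S)|\le C(\sigma^{\alpha'}+\sigma/r_j)\quad\text{on }\{N=j\}.$$
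Square and sum, using $P(N=j)\le C/d$. These $j$ contribute at most $C(\sigma^{2\alpha'}+\sigma^3)$ to $E\{E(X-S\mid S)^2\}$.

Given $X=x$, the remaining values of $N$ have probability at most $C\{1+\min(x,1-x)/\sigma\}^{-4}$. Lemma 3 gives $E\{(X-S)^4\mid X\}\le C\sigma^4$. By Cauchy–Schwarz and integration over $x$, they contribute at most $C\sigma^3$.

Finally,
$$\mu_1^\tau(s)=\int\phi(u,s)E(X-S\mid S=u)\,du+\int\phi(u,s)(u-s)\,du.$$
Smoothing by $\phi$ is an $L^2$ contraction. The last integral is at most $\sigma$ in absolute value and vanishes for $s\in[\sigma,1-\sigma]$. The bound follows. ∎

**Lemma 5 (Estimated blur).** In the fixed design of Section B.1,
$$\|\lambda-\hat\Pi f\|_2=O_P(\sigma^\alpha+\varepsilon_n).$$

*Proof.* For $x\in(x_i-1/n,x_i]$, let $q^*_x$ be the law of $Y_i$. By (B.2) and Rosenthal's inequality, $q^*$ is regular for $t$. By (A2), (A3) and (B.1),
$$H(q^*_x,q^t_x)\le C(d/n+\sqrt d\,\Delta)\le C\Delta/\sigma.$$
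Write $G_*=G_{q^*}=E\hat G$. Lemma 3 gives $\|G_*-G_t\|_\infty\le C\Delta$.

Each edge affects only two of the $Y_i$, so (A4) applies. By (C.2), $\sum_i\mathrm{Var}\,\mathbb I(Y_i\le y)\le Cn\sigma$. Bernstein's inequality at the $j/n$ quantiles of $G_*$ shows that $\|\hat G-G_*\|_\infty\le C\varepsilon_n$ with probability tending to one. We work on this event.

The definition of $\hat t$ and Lemma 4 give $\|\hat t-t\|_\infty\le C(\sigma^\alpha+\varepsilon_n)=o(\sigma)$. By (A2) and Lemma 3,
$$\|\hat\mu_b-\mu_b^{q^*}\|_\infty\le C(\sigma^\alpha+\varepsilon_n).\tag{C.4}$$

Put $S_i=G_*(Y_i)$ and define
$$\mu_b(s)=\frac1n\sum_i\omega_i(s)(x_i-s)^b,\qquad V_p(s)=\frac1n\sum_i\mathbb I(|S_i-s|\le2\sigma)\,|x_i-s|^p.$$
By (C.1) and (A4), $EV_p(s)^2\le C\sigma^{2p+2}$.

Every point of the interval assigned to vertex $i$ is within $C\varepsilon_n=o(\sigma)$ of $S_i$. So replacing $\omega_i(s)$ by $\phi(S_i,s)$ changes $\mu_b(s)$ by at most $C\varepsilon_n\sigma^{-2}V_b(s)$. The resulting average has mean $\mu_b^{q^*}(s)+O(1/n)$. Its variance is at most $C\sigma^{2b-1}/n$, again by (C.1) and (A4). With (C.4), this gives
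$$\|\mu_b-\hat\mu_b\|_2=O_P(\sigma^\alpha+\varepsilon_n),\qquad1\le b\le\beta.$$
For $b=0$, both functions equal one exactly.

Also, $R(s)=n^{-1}\sum_i\omega_i(s)|x_i-s|^\alpha\le C\sigma^{-1}V_\alpha(s)$, so $\|R\|_2=O_P(\sigma^\alpha)$. Taylor's theorem gives
$$\lambda(s,s')=\sum_{b+b'\le\beta}\mu_b(s)\mu_{b'}(s')f_{bb'}(s,s')+O\{R(s)+R(s')\}.$$
All $\mu_b$ and $\hat\mu_b$ are bounded by one, and the claim follows. ∎

**Lemma 6 (Pilot fit).** Treat $\hat\Pi$ as fixed. Let $Z$ be Poisson with intensity $m_\ell\lambda/4$, where $0\le\lambda\le M$. Suppose either that $\Pi=\hat\Pi$ and $\|\lambda-\hat\Pi f\|_2\le m_\ell^{-1/2}$, or that $\Pi$ is the identity and $\lambda=f$. For large $n$, at every point,
$$E(\hat f-f)^2\le CK^{-2\alpha},\qquad E(\hat f_{bb'}-f_{bb'})^2\le CK^{2(b+b')-2\alpha}.$$

*Proof.* Write $\|u\|_Q^2=K^2\int_Qu^2$. A polynomial $p$ of degree at most $\beta$ satisfies
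$$\sup_Q|p_{bb'}|\le CK^{b+b'}\|p\|_Q.\tag{C.5}$$
Hence $\|\Pi p-p\|_Q\le CK\sigma\|p\|_Q$. Since $K\sigma\to0$, $P_Q\Pi$ is invertible on these polynomials, with inverse of norm at most two.

Let $p$ be the Taylor polynomial of $f$ at the centre of $Q$. On $Q$ we have $|(f-p)_{bb'}|\le CK^{b+b'-\alpha}$, so $\|\Pi(f-p)\|_Q\le CK^{-\alpha}$. Also,
$$\|\lambda-\Pi f\|_Q\le K\|\lambda-\Pi f\|_2\le CK^{-\alpha}.$$
The right side of the equation defining $\hat p$ has mean $P_Q\lambda$. Its expected squared deviation in $\|\cdot\|_Q$ is at most $CK^2/m_\ell\le CK^{-2\alpha}$. Thus $E\|\hat p-p\|_Q^2\le CK^{-2\alpha}$. Now apply (C.5), and note that clipping cannot increase the error. ∎

### C.2 Technical lemmas for necessity

**Lemma 7 (A dominating experiment).** There are admissible anchor graphons and a constant $c_2>0$ with the following property. Let $D\ge2d$ and $w\le c_2D^{-1/2}$, with $1/w$ an integer.

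Let $\mathcal D$ reveal, for each vertex, which of the $1/w$ consecutive intervals of length $w$ contains $\xi_i$. Independently with probability $1/2$, it also reveals $\xi_i$. The other vertices are called *hidden*. Let $\mathcal E^*$ consist of $\mathcal D$ and a graph whose edges are independent given $\mathcal D$, with probabilities
$$\rho\bar f_{ij}=\rho E\{f(\xi_i,\xi_j)\mid\mathcal D\}.$$
If $\epsilon\le1/2$ and $(m\epsilon^2)^2/n\to0$, then the anchors and target can be simulated from $\mathcal E^*$ with $o(1)$ total variation error, uniformly over targets with $|f-1|\le\epsilon$.

*Proof.* Let $\chi(x)=1/4+x/2$, and take
$$f^{(a)}(x,y)=\frac{1-\exp[-c_a\rho^{(a)}\{\chi(x)+\chi(y)\}]}{\rho^{(a)}},$$
with $c_a\in[1,2]$ chosen to make the integral one. Since $\rho^{(a)}\le1/8$, its values lie in $[1/4,3]$. Its first partial derivatives are at least $1/3$, and all partial derivatives of positive order are bounded by one. So these anchors are admissible.

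They can be generated from independent counts $T_i\sim\mathrm{Poisson}(D\chi(\xi_i))$. Thin and split $T_i$ into independent Poisson counts with means $c_a\rho^{(a)}\chi(\xi_i)$, one for each anchor $a$ and each $j\ne i$. Join $i$ and $j$ in layer $a$ if either of their two counts is positive.

The $T_i$ can in turn be generated from $\mathcal D$. A Poisson probability is unimodal in its mean, so its minimum over an interval occurs at an endpoint. By (A2), for small $c_2$, the laws of $T_i$ over one interval of length $w$ therefore all dominate $\nu/2$ for some probability law $\nu$. Draw $T_i$ from $\nu$ at a hidden vertex, and from $2\,\mathrm{Poisson}(D\chi(\xi_i))-\nu$ at a revealed one. Given $\xi$, the counts have the required law and are independent of the target.

It remains to compare the target given $\mathcal D$ with the product law in $\mathcal E^*$. Given $\mathcal D$, the positions are independent. Let $\xi,\xi'$ be two independent conditional samples. Put $\zeta_{ij}=f(\xi_i,\xi_j)-\bar f_{ij}$, and define $\zeta'_{ij}$ likewise. One plus the chi-squared divergence of the target from the product law equals
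$$E\prod_{i<j}\Big\{1+\frac{\rho\zeta_{ij}\zeta'_{ij}}{\bar f_{ij}(1-\rho\bar f_{ij})}\Big\}\le Ee^V,\qquad V=\sum_{i<j}\frac{\rho\zeta_{ij}\zeta'_{ij}}{\bar f_{ij}(1-\rho\bar f_{ij})}.$$
Here $EV=0$, and changing one pair $(\xi_i,\xi_i')$ changes $V$ by at most $Cn\rho\epsilon^2$. The bounded differences inequality gives
$$Ee^V\le\exp\{C(m\epsilon^2)^2/n\}\to1.\qquad∎$$

**Lemma 8 (Binary tests).** Let $A_e$ be independent Bernoulli variables with means $\rho(1\pm\epsilon z_e)$, where the common sign is uniform, $|z_e|\le1$, $\rho\le C\epsilon$ and $\epsilon\to0$. For $|\tilde z_e|\le1$, put
$$s=\rho\epsilon^2\sum z_e^2,\qquad s'=\rho\epsilon^2\sum z_e\tilde z_e,\qquad s''=\rho\epsilon^2\sum\tilde z_e^2.$$
If $s\asymp1$, the best test of the sign has error probability $\Phi(-\sqrt s)+O(\epsilon)$. If $s''\asymp1$, the sign of $\sum\tilde z_e(A_e-\rho)$ has error probability $\Phi(-s'/\sqrt{s''})+O(\epsilon)$.

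*Proof.* The log-likelihood ratio is a sum of independent terms bounded by $C\epsilon$. Taylor expansion gives mean $\pm2s\{1+O(\epsilon)\}$ and variance $4s\{1+O(\epsilon)\}$.

The statistic $\epsilon\sum\tilde z_e(A_e-\rho)$ has terms bounded by $\epsilon$, mean $\pm s'$ and variance $s''\{1+O(\epsilon)\}$. In both cases, the Berry–Esseen error is $O(\epsilon)$. ∎
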